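# Hierarchical Bayesian Calibration Forgets Its Prior Guess: Matérn Priors and Smooth Scalar Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Field data determine how a parameter distribution divides its probability among the contours of a computer model, but not how that probability is arranged within a contour. We determine what Bayes' theorem does with the undetermined part under the prior $\rho\propto\rho_{\rm p}e^{\sigma W}$, where $\rho_{\rm p}$ and $\sigma$ are smooth and positive and $W$ is a Matérn process on $\mathbb R^n$ of smoothness $\nu>2$. We assume that the model $Q$ is smooth and scalar, that the parameter space is a product in contour coordinates, and that the log density of the data has $\nu+(n-1)/2$ square integrable derivatives. We prove that the posterior concentrates in total variation at a single solution of the calibration problem. For isotropic $W$, this is the solution obtained by disintegrating the prior $|\nabla Q|^{2\nu+n}/\sigma^2$. The prior guess $\rho_{\rm p}$ disappears, even when it is exactly correct. The theorem also shows how to choose $\sigma$ so that the disintegration posterior for $\rho_{\rm p}$ is the limit of an ordinary Bayesian posterior. The smoothness exponent required of the data cannot be lowered.

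## 1. Introduction

A ***computer model*** assigns an outcome $Q(\lambda)$ to each value $\lambda$ of the physical parameters of a system. When an experiment is repeated on many specimens, $\lambda$ changes from one specimen to the next and only the outcomes are recorded. The ***calibration problem*** asks for the distribution of $\lambda$. The outcomes cannot distinguish between points on the same level set, or ***contour***, of $Q$, so the problem has many solutions.

Shi, Yang, Chi, Bingham, Butler, Estep and Wang [22] select a solution by means of a ***prior guess*** $\rho_{\rm p}$ for the density of $\lambda$. They keep its conditional distributions on the contours and reweight the contours to match the data. We call the result the ***disintegration posterior***. They name a hierarchical version of this method, and its relation to traditional Bayesian statistics, as directions for further work.

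### 1.1 Hierarchical models and Bayesian calibration

A traditional analysis places a prior on the unknown distribution itself and applies Bayes' theorem. A standard choice multiplies the prior guess by the exponential of a Gaussian process [13, 25].

The likelihood does not involve the conditional distributions on the contours. It is therefore natural to expect that the posterior remains uncertain about them and continues to reflect $\rho_{\rm p}$. This would supply the disintegration posterior with a Bayesian justification and a measure of its uncertainty. We show that both expectations fail for smooth scalar data.

### 1.2 Overview of the results in this paper

We consider a smooth scalar model on a parameter space swept out by a regular family of contours, a Matérn prior of smoothness $\nu>2$, and a positive data density that is smoother than typical draws from the prior. We prove that the posterior collapses onto one explicit distribution (Theorem 3.1). This distribution is a disintegration posterior, but for an ***effective prior*** built from the gradient of the model and the covariance of the Gaussian process.

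An analyst whose prior guess is the true distribution can thus become certain of a false one. On the other hand, the formula identifies exactly when the two Bayesian approaches agree. Agreement can be arranged by encoding the prior guess in the variance of the process (Theorem 3.2). The smoothness threshold for the data is sharp (Theorem 3.3).

### 1.3 Related research

**Calibration by disintegration.** The update in [22] is Jeffrey's rule [5]. It also underlies Bayesian melding [19] and data-consistent inversion [3]. Recent work treats its continuity [20] and its extension to several data sets [10, 21]. Its dependence on the prior guess and its relation to statistical inference are examined in [15, 24]. A parametric hierarchical approach is developed in [6]. We are not aware of an earlier determination of the posterior limit along the contours for a Gaussian process prior.

**Statistically-oriented approaches.** In regular finite dimensional models that are not identified, the posterior tends to the prior conditioned on the identified parameter [17, 18]. Posterior contraction theory [8, 25] controls the distribution of the observations, which leaves the contours untouched. Nonparametric Bayesian procedures can be inconsistent even for identified parameters [4]. Here the identified part is estimated consistently, and the false certainty concerns the rest. We work in the undersmoothing regime, in which credible sets for identified linear inverse problems are conservative [11].

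**Sources of the ideas in the proof.** The mechanism is an infinite dimensional form of the Occam factor [14]. Its closest precedent is the preference of the marginal likelihood for a small prior scale when the truth is smooth [23]. The new observation is that the unidentified conditional distributions act as such a scale. We use the tests of [8] and the disjoint translates argument familiar from Gaussian small ball estimates [12].

### 1.4 Outline

Sec. 2 formulates the problem and Sec. 3 states the results. Two examples appear in Sec. 4 and a conclusion in Sec. 5. The proofs are in Appendix A.

## 2. Formulation of the hierarchical calibration problem

### 2.1 The statistical calibration problem

Each trial draws $\lambda\in\Lambda\subset\mathbb R^n$ from an unknown ***trial generating distribution*** $P^{\rm t}$ and reports $Q(\lambda)$. The observations $q_1,\dots,q_K$ are independent with the push-forward law $P_{\mathcal D}=QP^{\rm t}$. We assume,

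**Assumption 2.1.** $n\ge2$, $\mathcal D$ is a compact interval of positive length, and $Y\subset\mathbb R^{n-1}$ is compact with positive Lebesgue measure. There is a $C^\infty$ diffeomorphism $\Phi$ from an open set $\mathcal D'\times Y'\supset\mathcal D\times Y$ onto an open set $\Lambda'\subset\mathbb R^n$ such that
$$Q(\Phi(q,y))=q,\qquad \Lambda=\Phi(\mathcal D\times Y).$$

The typical case is a model that can be solved smoothly for one parameter in terms of the output $q$ and the other parameters $y$. The assumption excludes critical points of $Q$ and changes in the shape of the contours, such as those that usually occur at the corners of a box. For a larger parameter space, the results apply to the truncated likelihood for observations in a window $\mathcal D$ whose preimage has this form.

Let $J=|\det D\Phi|$ and let $\rho_{\mathcal D}$ be the density of $P_{\mathcal D}$. The disintegration posterior $P^\omega$ for a positive prior weight $\omega$ has density [22, Sec. 3.2]
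$$\rho_{\mathcal D}(Q(\lambda))\,\frac{\omega(\lambda)}{\tilde\omega(Q(\lambda))},\qquad \tilde\omega(q)=\int_Y\omega(\Phi(q,y))\,J(q,y)\,dy. \tag{2.1}$$

### 2.2 The hierarchical prior

**Assumption 2.2.** $\rho_{\rm p}$ and $\sigma$ are positive $C^\infty$ functions on $\Lambda'$. $W$ is the centered stationary Gaussian process on $\mathbb R^n$ with spectral density
$$\mathsf f(\xi)=(2\pi)^{-n}(1+\xi^\top A\xi)^{-s},\qquad s=\nu+n/2,\quad \nu>2,$$
where $A$ is symmetric positive definite. Under the prior $\Pi$, the unknown distribution $P$ has density proportional to $\rho_{\rm p}e^{\sigma W}$ on $\Lambda$.

This includes the common choice $\nu=5/2$, with arbitrary fixed length scales and amplitude. We write $\Pi_K$ for the posterior given $q_1,\dots,q_K$, obtained from Bayes' theorem.

**Assumption 2.3.** $\log\rho_{\mathcal D}$ belongs to the Sobolev space $H^{s-1/2}(\mathcal D)$.

This holds whenever $P^{\rm t}$ has a smooth positive density. In particular, it holds when the prior guess is correct.

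## 3. Important properties of the hierarchical posterior

### 3.1 The limit of the posterior

From now on, $\omega$ denotes the effective prior
$$\omega(\lambda)=\frac{\big(\nabla Q(\lambda)^\top A\,\nabla Q(\lambda)\big)^{s}}{\sigma(\lambda)^2}, \tag{3.1}$$
and $\|\cdot\|_1$ denotes the total variation norm. We prove the main result in Secs. A.1–A.6.

**Theorem 3.1.** *Assume Assumptions 2.1, 2.2, and 2.3 hold. For every $\epsilon>0$ there is a $c>0$ such that, with probability tending to one as $K\to\infty$,*
$$\Pi_K\big(\|P-P^\omega\|_1>\epsilon\big)\le\exp\big(-cK^{1/(2s)}\big).$$

The following heuristic explains (3.1). Let $f$ be a candidate conditional density on a contour, with respect to $J\,dy$. Fine scale fluctuations of $\sigma W$ reach the data through their average against $f$. At a high frequency $\tau$, the variance of this average is roughly proportional to
$$|\tau|^{-2s}\int_Y \frac{f^2}{\omega}\,J\,dy .$$
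Smooth data fluctuate less than any $f$ predicts. Each of the roughly $K^{1/(2s)}$ resolved frequencies therefore favors the $f$ with the smallest variance, which is $f\propto\omega$. This gain grows without bound, while the prior cost of moving from $\rho_{\rm p}$ to $\omega$ is finite.

### 3.2 Relation to the disintegration posterior

The next two results are proved in Sec. A.7.

**Theorem 3.2.** *Assume Assumptions 2.1, 2.2, and 2.3 hold.*

1. *The posterior mean of $P$ converges to $P^\omega$ in total variation, in probability. The limit equals the disintegration posterior for $\rho_{\rm p}$ if and only if $\rho_{\rm p}/\omega$ is a.e. a function of $Q$. This holds for the choice*
$$\sigma^2=(\nabla Q^\top A\nabla Q)^s/\rho_{\rm p}. \tag{3.2}$$
2. *If $B$ is a Borel set with $P^{\rm t}(B)\ne P^\omega(B)$, then the equal-tailed credible interval for $P(B)$ of any fixed level below one contains $P^{\rm t}(B)$ with probability tending to zero.*

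Thus the method of [22] is a large sample limit of ordinary Bayesian inference on densities, provided the variance is chosen by (3.2). Even then, the spread of the posterior does not represent the indeterminacy of the calibration problem.

For comparison, a Dirichlet process with base density proportional to $\rho_{\rm p}$ retains the prior guess. Given distinct observations, the hidden parameter values are independent and follow the conditional laws of $\rho_{\rm p}$ on their contours. Conjugacy [1] and the law of large numbers then show that the posterior mean converges weakly to $P^{\rho_{\rm p}}$.

### 3.3 Sharpness of the smoothness assumption

**Theorem 3.3.** *Assume Assumptions 2.1 and 2.2 hold, and draw $P^{\rm t}$ from $\Pi$. Almost surely, $\log\rho_{\mathcal D}\in H^\beta(\mathcal D)$ for every $\beta<s-1/2$, and there is an $\epsilon>0$, depending on $\rho_{\mathcal D}$, such that*
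$$\liminf_{K\to\infty}\Pi_K\big(\|P-P^\omega\|_1>\epsilon\big)\ge1/2.$$

So the exponent in Assumption 2.3 cannot be lowered. The proof shows that the posterior tends to the conditioned prior for almost every data density generated by the prior. By Theorem 3.1, that statement gives no indication of what happens at smooth positive data densities.

## 4. Examples

**Example 4.1.** Let $\Lambda=[0,1]^2$, $Q(\lambda)=\lambda_1$, and let $\sigma$ be constant. The coordinate $\lambda_2$ is never observed. Under Assumptions 2.2 and 2.3, the posterior nevertheless becomes certain that $\lambda_2$ is uniform and independent of $\lambda_1$, however sharply peaked $\rho_{\rm p}$ is. More generally, $\omega$ is constant when $Q$ is linear and $\sigma$ is constant. The limit is then the maximum entropy solution of [22, Sec. 3.3].

**Example 4.2.** Consider the decay model $Q(\lambda)=\lambda_1e^{-2\lambda_2}$ from [22], on the part of the unit square where $Q\in[0.02,0.13]$. Here $\Phi(q,y)=(qe^{2y},y)$ and $Y=[0,1]$. Take $A=I$, $\nu=5/2$, and constant $\sigma$. Suppose that the true distribution and the prior guess are both uniform on $\Lambda$.

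The disintegration posterior returns the truth, for which the conditional density of the decay rate $y$ is proportional to $e^{2y}$. The hierarchical posterior concentrates at the conditional density proportional to
$$e^{2y}\big(e^{-4y}+4q^2\big)^{7/2}.$$
On the contour $q=0.1$, the true ratio of the density at $y=1$ to the density at $y=0$ is about $7.4$. In the limit of the hierarchical posterior, it is about $3\times10^{-4}$.

## 5. Conclusion

For smooth scalar data, a regular family of contours, and a fixed Matérn prior with $\nu>2$, hierarchical Bayesian calibration selects one solution of the calibration problem. The selection depends on the model and the prior covariance, and not on the prior guess. The speed $K^{1/(2s)}$ in Theorem 3.1 is slow, so the effect may require large samples.

We have not treated critical contours, hyperpriors on the covariance, or vector valued outputs. In the last case, the variance in Sec. 3.1 depends on the direction of the frequency, and in general no single conditional density minimizes it in all directions.

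## References

1. C. E. Antoniak, Mixtures of Dirichlet processes with applications to Bayesian nonparametric problems, *Ann. Statist.* 2 (1974).
2. V. I. Bogachev, *Gaussian Measures*, AMS, 1998.
3. T. Butler, J. Jakeman, and T. Wildey, Combining push-forward measures and Bayes' rule to construct consistent solutions to stochastic inverse problems, *SIAM J. Sci. Comput.* 40 (2018).
4. P. Diaconis and D. Freedman, On the consistency of Bayes estimates, *Ann. Statist.* 14 (1986).
5. P. Diaconis and S. L. Zabell, Updating subjective probability, *J. Amer. Statist. Assoc.* 77 (1982).
6. C. Drovandi et al., Population calibration using likelihood-free Bayesian inference, arXiv:2202.01962.
7. D. E. Edmunds and H. Triebel, *Function Spaces, Entropy Numbers, Differential Operators*, Cambridge University Press, 1996.
8. S. Ghosal, J. K. Ghosh, and A. W. van der Vaart, Convergence rates of posterior distributions, *Ann. Statist.* 28 (2000).
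9. L. Hörmander, *The Analysis of Linear Partial Differential Operators III*, Springer, 1985.
10. T. Jiang, T. Butler, T. Wildey, T. Kutta, and H. Wang, Iterative data-consistent inversion with multiple push-forward constraints, arXiv:2603.00033.
11. B. T. Knapik, A. W. van der Vaart, and J. H. van Zanten, Bayesian inverse problems with Gaussian priors, *Ann. Statist.* 39 (2011).
12. J. Kuelbs and W. V. Li, Metric entropy and the small ball problem for Gaussian measures, *J. Funct. Anal.* 116 (1993).
13. P. J. Lenk, The logistic normal distribution for Bayesian, nonparametric, predictive densities, *J. Amer. Statist. Assoc.* 83 (1988).
14. D. J. C. MacKay, Bayesian interpolation, *Neural Comput.* 4 (1992).
15. P. W. Marcy and R. E. Morrison, "Stochastic inverse problems" and changes-of-variables, arXiv:2211.15730.
16. P. Massart, *Concentration Inequalities and Model Selection*, Springer, 2007.
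17. H. R. Moon and F. Schorfheide, Bayesian and frequentist inference in partially identified models, *Econometrica* 80 (2012).
18. D. J. Poirier, Revising beliefs in nonidentified models, *Econometric Theory* 14 (1998).
19. D. Poole and A. E. Raftery, Inference for deterministic simulation models: the Bayesian melding approach, *J. Amer. Statist. Assoc.* 95 (2000).
20. A. Prasadan, D. Estep, and D. Bingham, Continuity of the solution of a non-parametric Bayesian statistical calibration procedure, arXiv:2603.20665.
21. H. Shi and D. Estep, An iterative procedure for statistical calibration, arXiv:2611.33561.
22. H. Shi, L. Yang, J. Chi, D. Bingham, T. Butler, D. Estep, and H. Wang, Nonparametric Bayesian calibration of computer models, arXiv:2509.22597.
23. B. T. Szabó, A. W. van der Vaart, and J. H. van Zanten, Empirical Bayes scaling of Gaussian priors in the white noise model, *Electron. J. Stat.* 7 (2013).
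24. W. I. T. Uy and M. D. Grigoriu, Specification of additional information for solving stochastic inverse problems, arXiv:1901.07553.
25. A. W. van der Vaart and J. H. van Zanten, Rates of contraction of posterior distributions based on Gaussian process priors, *Ann. Statist.* 36 (2008).

## Appendix A. Proofs

### A.1 Notation and background

Affine changes of $\lambda$ and $q$ reduce the problem to $A=I$ and $\mathcal D=[0,1]$. They change $\sigma$ and $\omega$ only by constant factors. Set $k=\lceil K^{1/(2s)}\rceil$ and $r=\lceil s\rceil$, and note that $s>3$. Constants $c,C$ do not depend on $K$.

We write $E$ for expectation under the prior and $E_0$ for expectation over the data. "With high probability" refers to the data and means with probability tending to one. The norm and inner product of $L^2(P_{\mathcal D})$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$, and $\bar f=f-\int f\,dP_{\mathcal D}$. By Sobolev embedding, $u_0=\log\rho_{\mathcal D}$ is $C^2$. Norms in $C^j$ of functions of $\lambda$ are taken over a fixed compact neighborhood of $\Lambda$.

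Conditional expectation given $Q$ under $P^\omega$ is
$$Tg(q)=\frac1{\tilde\omega(q)}\int_Y(g\omega)(\Phi(q,y))\,J(q,y)\,dy .$$
We also use this formula for $q\in\mathcal D'$ when $g$ is defined on $\Lambda'$. Define
$$F(x)=\log Te^x,\qquad p_x=e^{x-F(x)\circ Q},\qquad d(x)=\int_0^1T|p_x-1|\,dq.$$
Then $Tp_x=1$ and
$$F(x+u\circ Q)=F(x)+u,\qquad p_{x+u\circ Q}=p_x. \tag{A.1}$$

Let $h=\log(\rho_{\rm p}\,\tilde\omega(Q)/\omega)$ and $X=h+\sigma W$. The density of $QP$ is proportional to $e^{F(X)}$. On each contour, $p_X$ is the density of the conditional law of $P$ relative to that of $P^\omega$. Hence
$$\|P-P^\omega\|_1\le\|QP-P_{\mathcal D}\|_1+\|\rho_{\mathcal D}\|_\infty\,d(X). \tag{A.2}$$

The Cameron–Martin space of $X$ in $C(\Lambda)$ is $\mathcal H=\{(\sigma w)|_\Lambda:w\in H^s(\mathbb R^n)\}$. Its norm is the smallest value of $\|\langle D\rangle^sw\|_{L^2}$ over representatives $w$, where $\langle D\rangle=(1-\nabla^2)^{1/2}$. It contains $h$.

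We use three standard facts about a Gaussian element $G$ of a separable Banach space [2]. Let $\mathcal K$ be its Cameron–Martin space, with unit ball $\mathcal K_1$.

- **(G1)** For $\psi\in\mathcal K$, $\Pr(G\in B+\psi)\ge\Pr(G\in B)^2e^{-\|\psi\|_{\mathcal K}^2}$. This follows from the Cameron–Martin formula and the Cauchy–Schwarz inequality.
- **(G2)** Every ball about $EG$ has positive probability. For fixed $\alpha>0$ and large $t$, the distance from $G-EG$ to $t\mathcal K_1$ exceeds $\alpha$ with probability at most $e^{-t^2/4}$ (Borell's inequality).
- **(G3)** For large $t$, the norm of $G$ exceeds $t$ with probability at most $e^{-ct^2}$.

We also use standard facts about function spaces; see [7] for the entropy and singular value bounds. In the uniform norm, the logarithmic covering numbers at radius $\alpha$ of the unit balls of $\mathcal H$ and $C^2[0,1]$ are $O(\alpha^{-n/s})$ and $O(\alpha^{-1/2})$. The singular values of $H^s(\mathcal D)\hookrightarrow L^2$ are $O(j^{-s})$. Finally, on $\mathcal D$,
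$$\|uv\|_{H^s}\le C\big(\|u\|_\infty\|v\|_{H^s}+\|v\|_\infty\|u\|_{H^s}\big),\qquad \|u\|_\infty\le C\|u\|^{4/5}\|u\|_{C^2}^{1/5}. \tag{A.3}$$

### A.2 Conditional expectation as a projection

The next result is the only place where the formula (3.1) is used. Let $\mathcal U=\{\bar u:u\in H^s(\mathcal D)\}$, with $\|u\|_{\mathcal U}=\|u\circ Q\|_{\mathcal H}$.

**Theorem A.1.** *The maps $T:\mathcal H\to H^s(\mathcal D)$ and $u\mapsto u\circ Q:H^s(\mathcal D)\to\mathcal H$ are bounded, so $\|\cdot\|_{\mathcal U}$ is equivalent to the $H^s$ norm. Define $\mathsf P:\mathcal H\to\mathcal U$ by letting $(\mathsf Px)\circ Q$ be the orthogonal projection of $x$ onto $\mathcal U\circ Q$. Then $x\mapsto\overline{Tx}-\mathsf Px$ is compact from $\mathcal H$ to $\mathcal U$.*

*Proof.* For a compactly supported function $g$ on $\Lambda'$, set
$$L_gu=g\,(u\circ Q),\qquad I_gw(q)=\int_{Y'}\big(g\,|\nabla Q|^{2s}w\big)(\Phi(q,y))\,J\,dy .$$
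If $g$ is smooth, then $L_g:H^s(\mathbb R)\to H^s(\mathbb R^n)$ is bounded. We first show that in this case
$$L_g^*-I_g\ \text{ is compact}, \tag{A.4}$$
where the adjoint refers to the $H^s$ inner products.

Choose $\tilde g\in C_c^\infty(\Lambda')$ equal to one near the support of $g$. The operator $(1-\tilde g)\langle D\rangle^{2s}L_g$ is compact into $H^{-s}$, by pseudolocality and Rellich's theorem.

In the coordinates $(q,y)$, the operator $\tilde g\langle D\rangle^{2s}g$ is pseudodifferential, with a symbol $\mathsf b(q,y;\tau,\zeta)$ of order $2s$ that is compactly supported in $(q,y)$. The change of variables formula [9, Theorem 18.1.17] gives
$$\mathsf b(q,y;\tau,0)=g\,|\nabla Q|^{2s}(1+\tau^2)^s+\mathsf r(q,y;\tau),$$
where $\mathsf r$ is a symbol of order $2s-1$ in $(q,\tau)$, uniformly in $y$. On functions of $q$ alone, the operator acts as $\mathsf b(q,y;D_q,0)$. The term $\mathsf r$ maps $H^s(\mathbb R)$ boundedly into $L^2_yH^{1-s}_q\subset H^{1-s}(\mathbb R^n)$, with fixed compact support. So it is compact into $H^{-s}$.

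Thus $\langle D\rangle^{2s}L_g-L_{g|\nabla Q|^{2s}}\langle D\rangle^{2s}$ is compact from $H^s(\mathbb R)$ to $H^{-s}(\mathbb R^n)$. Pairing with $w\in H^s(\mathbb R^n)$ proves (A.4).

Fix $\chi_0\in C_c^\infty(\mathcal D')$ with $0\le\chi_0\le1$ and $\chi_0=1$ on $\mathcal D$. For $\chi$ supported in a fixed compact neighborhood of $Y$ in $Y'$, put
$$g_\chi=\chi_0(q)\,\chi(y)\,\tilde\omega(q)^{-1/2}/\sigma,$$
and abbreviate $L_{g_\chi},I_{g_\chi}$ to $L_\chi,I_\chi$. The inclusion $H^s\subset L^2_yH^s_q$ and the Cauchy–Schwarz inequality give
$$\|I_\chi\|_{H^s\to H^s}\le C\|\chi\|_{L^2},$$
with no smoothness required of $\chi$. On $\mathcal D$ we have $I_{1_Y}w=\tilde\omega^{1/2}T(\sigma w)$. This and the boundedness of $L_g$ prove the boundedness statements. The norms are equivalent because $T(u\circ Q)=u$.

Now take a smooth $\chi$ with $\chi=1$ on $Y$ and $\|\chi-1_Y\|_{L^2}\le\alpha\le1$. The operator $I_\chi L_\chi$ is multiplication by the smooth compactly supported function
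$$\chi_0^2\,\tilde\omega^{-1}\int\chi^2\,\omega J\,dy\le1+C\alpha .$$
Its essential norm (the norm modulo compact operators) on $H^s(\mathbb R)$ is at most $1+C\alpha$, since conjugation by $\langle D\rangle^s$ changes it by a compact operator. By (A.4), the same type of bound holds for $L_\chi$ and $I_\chi$, and hence for $L_\chi I_{1_Y}$.

Let $\mathsf Ex=(Tx)\circ Q$. On $\Lambda$ we have $\sigma L_\chi I_{1_Y}w=\mathsf E(\sigma w)$. Composing with minimal extension and restriction shows that $\mathsf E$ has essential norm at most $1+C\alpha$ on $\mathcal H$. Since $\alpha$ is arbitrary, that norm is at most one.

An idempotent of norm at most one in a $C^*$-algebra is self-adjoint. Applying this in the Calkin algebra of the complexification of $\mathcal H$ shows that $\mathsf E-\mathsf E^*$ is compact. If $\mathsf P_1$ is the orthogonal projection onto the range of $\mathsf E$, then
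$$\mathsf E-\mathsf P_1=(\mathsf E-\mathsf E^*)(I-\mathsf P_1)$$
is compact. Removing the constants changes both $\mathsf E$ and $\mathsf P_1$ by operators of rank one. ∎

### A.3 Integrating out the functions of $Q$

Choose an orthonormal basis $\{e_j\}$ of the centered functions in $L^2(P_{\mathcal D})$ that is orthogonal in $\mathcal U$, with $\|e_j\|_{\mathcal U}^2=1/c_j$ and $c_j\le Cj^{-2s}$. Write $f_j=\langle f,e_j\rangle$. For centered $f$, interpolation gives
$$\|f\|_{H^\beta}^2\le C\sum_jc_j^{-\beta/s}f_j^2,\qquad 0\le\beta\le s. \tag{A.5}$$

Expand $\sigma W$ in an orthonormal basis of $\mathcal H$ that contains the functions $\sqrt{c_j}\,e_j\circ Q$. This yields
$$X=U\circ Q+V,\qquad U=\sum_j\sqrt{c_j}\,\zeta_je_j,$$
with independent standard normal $\zeta_j$. By (A.5), the series converges a.s. in $H^\beta$ for $\beta<s-1/2$, and so in $C^2$. The process $V$ is Gaussian with mean $h$ and is independent of $U$. Its Cameron–Martin space is $(\mathcal U\circ Q)^\perp$.

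Set $\delta(x)=\overline{F(x)-u_0}$ and $\Delta=\delta(V)$. By (A.1),
$$\delta(X)=U+\Delta,\qquad d(X)=d(V).$$

Let $x_j=Kc_j$ and $Sf=\sum_jf_je_j/(1+x_j)$. Define the quadratic forms
$$\mathcal R(f)=\|\bar f-Sf\|_{\mathcal U}^2,\qquad \mathcal E(f)=\mathcal R(f)+K\|Sf\|^2=K\sum_j\frac{f_j^2}{1+x_j}.$$
Computing in the basis gives
$$\mathcal E(f)=\min_{u\in\mathcal U}\big\{\|u\|_{\mathcal U}^2+K\|\bar f-u\|^2\big\},\qquad \langle\bar f-Sf,u\rangle_{\mathcal U}=K\langle Sf,u\rangle\quad(u\in\mathcal U). \tag{A.6}$$
Since $x_j\le C(k/j)^{2s}$, the numbers $t_j=(x_j+x_j^{1-1/s})/(1+x_j)$ satisfy
$$t_j\le2,\qquad\sum_jt_j\le Ck,\qquad\sum_j\log(1+x_j)\le Ck. \tag{A.7}$$

**The likelihood.** For centered continuous $f$, put $\Psi(f)=\log\int e^f\,dP_{\mathcal D}$ and
$$\mathbb S(f)=\sum_{i=1}^Kf(q_i),\qquad \ell(f)=\mathbb S(f)-K\Psi(f),\qquad\tilde\ell(f)=\mathbb S(f)-\tfrac K2\|f\|^2 .$$
The posterior has density $e^{\ell(U+\Delta)}/Z$ with respect to the prior, where $Z=Ee^{\ell(U+\Delta)}$. Define
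$$a=k^{1/5}K^{-2/5},\qquad b=k^{1/5}a^{4/5}+k^{1/2}a,\qquad N(f)=\frac{\|f\|}a+\frac{\|f\|_\infty}b .$$
Because $K\ge ck^6$, we have $b\to0$, $Ka^2/k\to\infty$, and
$$Ka^2b=k^{19/25}K^{-3/25}+k^{11/10}K^{-1/5}=o(k).$$
For each fixed $M$, Taylor's theorem therefore gives
$$K\Psi(f)=\tfrac K2\|f\|^2+o(k)\quad\text{uniformly over centered $f$ with } N(f)\le M. \tag{A.8}$$

For centered $f$, let $[f]^2=\sum_j(1+x_j^{-1/s})f_j^2$. By (A.5),
$$\|f\|_\infty^2\le C\big(k\|f\|^2+k^{-1}\|f\|_{H^1}^2\big)\le Ck[f]^2.$$
Also $[f-Sf]^2\le2\|f\|^2$. Together with (A.3), these bounds give
$$N(f)\le\frac{C[f]}a,\qquad N(Sf)\le CN(f),\qquad N(f)\le C\Big(\frac{\|f\|}a+\frac{\|f\|_{C^2}}k\Big). \tag{A.9}$$

**The Gaussian integral.** Fix $V$ and apply the Cameron–Martin formula to the shift of $U$ by $\Delta-S\Delta$. The terms linear in $U$ cancel by (A.6). For every Borel set $B\subset C(\mathcal D)$, we obtain
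$$E_U\big[1_B(U+\Delta)e^{\tilde\ell(U+\Delta)}\big]=\Gamma\;E_U\big[1_B(U+S\Delta)e^{\tilde\ell(U)}\big],\qquad \Gamma=e^{\mathbb S(S\Delta)-\mathcal E(\Delta)/2}. \tag{A.10}$$

Let $Z_0=Ee^{\tilde\ell(U)}$. Symmetry of $U$ and (A.7) give
$$Z_0\ge\prod_j(1+x_j)^{-1/2}\ge e^{-Ck}. \tag{A.11}$$

Under the tilted law $e^{\tilde\ell(U)}d\Pi/Z_0$, the coordinates $U_j$ are independent normal variables with means $c_j\mathbb S(e_j)/(1+x_j)$ and variances $c_j/(1+x_j)$. Since $E_0\mathbb S(e_j)^2=K$, the tilted mean of $K[U]^2$ has $E_0$-expectation at most $2\sum_jt_j\le Ck$. Thus, with high probability,
$$E\big[e^{\tilde\ell(U)};\,[U]\le a\big]\ge Z_0/2. \tag{A.12}$$

### A.4 A lower bound for the marginal likelihood

**Theorem A.2.** *For every $\eta>0$, $\ \liminf_K\Pi(\mathcal E(\Delta)\le\eta k)>0$. Moreover, $Z\ge e^{-\eta k}Z_0$ with high probability.*

*Proof.* Up to an additive constant,
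$$\Delta=\big(F(X)-TX\big)+\big(T(\sigma W)-U\big)+Th-u_0 . \tag{A.13}$$
We estimate the terms in the seminorm $\mathcal E^{1/2}$.

*The last three terms.* By (A.6), $\mathcal E(Th)=O(1)$. Extend $u_0$ to $H^{s-1/2}(\mathbb R)$ and use its truncation at frequency $k$ in (A.6). This gives
$$\mathcal E(u_0)\le C\int\min(1+|\tau|,k)^{2s}\,|\hat u_0(\tau)|^2\,d\tau=o(k),$$
by dominated convergence.

Let $\mathsf C$ be the compact operator in Theorem A.1. The functions $\sqrt{c_j}e_j$ are orthonormal in $\mathcal U$, so $\|\mathsf C^*(\sqrt{c_j}e_j)\|_{\mathcal H}\to0$. By (A.7),
$$E\,\mathcal E\big(T(\sigma W)-U\big)=\sum_j\frac{x_j}{1+x_j}\,\big\|\mathsf C^*(\sqrt{c_j}e_j)\big\|_{\mathcal H}^2=o(k).$$

*The first term.* By (G1) and $h\in\mathcal H$, it suffices to show that, for every $\eta>0$,
$$\liminf_K\Pi\Big(\mathcal E\big(F(\sigma W)-T(\sigma W)\big)\le\eta k\Big)>0. \tag{A.14}$$

Let $H$ be a centered stationary field with spectral density at most $\gamma^2\mathsf f$, and let $g$ be smooth. Comparing variances with those of $W$ and using Theorem A.1 gives
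$$E\langle T(gH),e_j\rangle^2\le C\gamma^2\|g\|_{C^r}^2\,c_j,\qquad E\,\mathcal E(T(gH))\le C\gamma^2\|g\|_{C^r}^2\,k. \tag{A.15}$$

Split $W=W_1+W_2$ into independent parts with spectra in $\{|\xi|\le R\}$ and $\{|\xi|>R\}$. Let $\mathsf f_2$ and $\varsigma^2$ be the spectral density and variance of $W_2$. As $R\to\infty$, the variances of $W_2$ and $\nabla W_2$ tend to zero. Hence $\|W_2\|_\infty\to0$ in probability, by Morrey's inequality.

Fix a small $\alpha>0$. Choose $R$ so that $\varsigma\le\alpha$ and $\Pi(\|W_2\|_\infty\le\alpha)\ge3/4$. The field $W_1$ is smooth, and $\|W_1\|_{C^r}\le\alpha$ has positive probability. Condition on any such $W_1$. The constants below do not depend on $\alpha$.

The Wick power $H_p=\varsigma^p\,\mathrm{He}_p(W_2/\varsigma)$, where $\mathrm{He}_p$ is the Hermite polynomial, is stationary with spectral density $p!\,\mathsf f_2^{*p}$. If $p$ frequencies sum to $\xi$, one of them has length at least $|\xi|/p$. Therefore
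$$\mathsf f_2^{*p}\le p^{1+2s}\varsigma^{2p-2}\,\mathsf f. \tag{A.16}$$

Put $z=\sigma W_1+\sigma^2\varsigma^2/2$ and $G=Te^{\sigma W}-1$. Since $e^{\sigma W}=e^z\sum_{p\ge0}\sigma^pH_p/p!$,
$$G-T(\sigma W)=T(e^z-1-\sigma W_1)+T\big((e^z-1)\sigma W_2\big)+\sum_{p\ge2}\frac{T(e^z\sigma^pH_p)}{p!}.$$
We have $\|z\|_{C^r}\le C\alpha$ and $\|e^z\sigma^p\|_{C^r}\le C^p$. By (A.15), (A.16), and Minkowski's inequality, the conditional mean of $\mathcal E(G-T(\sigma W))$ is at most $C\alpha^2k$, and that of $\mathcal E(G)$ is at most $Ck$. So with conditional probability at least $1/2$,
$$\|G\|_\infty\le C\alpha,\qquad\mathcal E(G)\le Ck,\qquad\mathcal E\big(G-T(\sigma W)\big)\le C\alpha^2k .$$

On this event, $u=G-SG$ satisfies $\|u\|_{H^s}\le C\sqrt k$ and $\|G-u\|\le C\sqrt{k/K}$. Averaging over intervals of length $1/k$ gives, for large $K$,
$$\|u\|_\infty\le\|G\|_\infty+C\sqrt k\,\|G-u\|+\|u'\|_\infty/k\le C\alpha.$$
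Let $\Theta(x)=\log(1+x)-x$. Applying (A.3) to its power series gives $\|\Theta(u)\|_{H^s}\le C\alpha\sqrt k$. The mean value theorem gives $\|\Theta(G)-\Theta(u)\|\le C\alpha\sqrt{k/K}$. Hence $\mathcal E(\Theta(G))\le C\alpha^2k$.

Since $F(\sigma W)=G+\Theta(G)$ and $\alpha$ is arbitrary, (A.14) follows. With (A.13), this proves the first assertion.

*The marginal likelihood.* Let $\mathcal G=\{\mathcal E(\Delta)\le\eta k,\ \|\Delta\|_{C^2}\le k\}$. This event depends only on $V$. Its probability is bounded below for large $K$, because $\Delta=\delta(X)-U$ is a.s. $C^2$ and does not depend on $K$.

On $\mathcal G$, both $K\|S\Delta\|^2$ and $\|\Delta-S\Delta\|_{\mathcal U}^2$ are at most $\eta k$. Thus $\|S\Delta\|_{C^2}\le Ck$, and $N(S\Delta)\le C$ by (A.9). Use (A.10) with $B=\{N\le M\}$ for a large fixed $M$, together with (A.8), (A.12), and Jensen's inequality. With high probability,
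$$Z\ge e^{-o(k)}Z_0\,E[\Gamma;\mathcal G]\ge e^{-o(k)}Z_0\,\Pi(\mathcal G)\,e^{\mathbb S(f)-\eta k/2},\qquad f=E[S\Delta\mid\mathcal G].$$
Finally, $E_0\mathbb S(f)^2=K\|f\|^2\le\eta k$, so $\mathbb S(f)/k\to0$ in probability. ∎

### A.5 Other conditional distributions create roughness

**Theorem A.3.** *For every $\epsilon\in(0,1]$ there is an $\eta>0$ such that, for large $K$,*
$$\Pi\big(d(V)\ge\epsilon,\ \mathcal R(\Delta)\le\eta k\big)\le e^{-\eta k}.$$

*Proof.* Set $\kappa=\epsilon^2/32$ and let $\mathcal H_1$ be the unit ball of $\mathcal H$. By (G2), outside an event of probability $e^{-k/4}$, $V$ lies within uniform distance $\kappa/5$ of $2\sqrt k\,\mathcal H_1$. That set has a $\kappa/5$-net with $\exp(Ck^{n/(2s)})=e^{o(k)}$ elements. It is therefore enough to choose $\eta$ so that, for every net point $w$, the set
$$\mathcal C=\big\{v:\ \|v-w\|_\infty\le2\kappa/5,\ \ d(v)\ge\epsilon,\ \ \mathcal R(\delta(v))\le\eta k\big\}$$
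satisfies $\Pi(V\in\mathcal C)\le e^{-\kappa k/64}$. We may assume $\mathcal C$ is nonempty. All estimates below are uniform in $w$.

*A function that detects the discrepancy.* For $v\in\mathcal C$, we have $T|p_v-p_w|\le e^{4\kappa/5}-1\le\kappa$. In particular, $d(w)\ge\epsilon/2$.

Use the minimal extension of $w$, whose $C^1$ norm is at most $C\sqrt k$. Define
$$g_0=\frac{p_w-1}{p_w+1},\qquad\gamma=T\big(g_0(p_w-1)\big).$$
Then $|g_0|\le1$ and $0\le\gamma\le2$. Both functions have Lipschitz constant at most $C\sqrt k$, because $\log p_w$ does and $Tp_w=1$. By the Cauchy–Schwarz inequality, $\gamma\ge\frac12(T|p_w-1|)^2$, so $\int_0^1\gamma\,dq\ge4\kappa$.

It follows that $\{\gamma\ge3\kappa\}$ has measure at least $\kappa/2$. Let $\mathcal I$ be the set of indices $0\le i<k$ for which $[i/k,(i+1)/k]$ meets this set. Then $|\mathcal I|\ge\kappa k/2$.

Mollify $g_0$ at scale $1/k$ to obtain $g_1$, and put $g=g_1-(Tg_1)\circ Q$. Then $|g_1|\le1$, $\|g_1-g_0\|_\infty\le Ck^{-1/2}$, $Tg=0$, and derivatives of $g$ of order $j\le r$ are bounded by $Ck^j$. For large $K$ and all $v\in\mathcal C$,
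$$T(gp_v)=T\big(g_1(p_v-1)\big)\ge\kappa\quad\text{on the intervals indexed by }\mathcal I. \tag{A.17}$$

*Oscillating perturbations.* Let $\phi$ be the $r$th derivative of a function in $C_c^\infty(0,1)$, normalized in $L^2(dq)$. For $\theta\in\mathbb R^{\mathcal I}$, set $\phi_\theta(q)=\sqrt k\sum_i\theta_i\phi(kq-i)$. Scaling, integration by parts, and interpolation between the orders $0$ and $r$ give
$$\|\phi_\theta\|_{H^s}\le Ck^s|\theta|,\qquad\Big|\int_0^1\phi_\theta u\,dq\Big|\le Ck^{-s}|\theta|\,\|u\|_{H^s}. \tag{A.18}$$

For $\theta\in\{-1,0,1\}^{\mathcal I}$, let $\psi_\theta=tK^{-1/2}g\,(\phi_\theta\circ Q)$. After a fixed cutoff in $y$, the same interpolation gives $\|\psi_\theta\|_{\mathcal H}\le Ct|\theta|$. We fix $t>0$ so that
$$\|\psi_\theta\|_{\mathcal H}^2\le|\theta|^2/16.$$
We also have $\|\psi_\theta\|_\infty\le C\sqrt{k/K}$ and $T\psi_\theta=0$.

The functions $\psi_\theta/\sqrt k$ are bounded in $\mathcal H$ and tend to zero uniformly, so they tend to zero weakly in $\mathcal H$. Theorem A.1 gives
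$$\|\mathsf P\psi_\theta\|_{\mathcal U}=o(\sqrt k)\quad\text{uniformly in $w$ and $\theta$}. \tag{A.19}$$
The function $\psi_\theta^\perp=\psi_\theta-(\mathsf P\psi_\theta)\circ Q$ belongs to the Cameron–Martin space of $V$ and depends linearly on $\theta$.

*Disjoint translates.* We claim that, for small $\eta$ and large $K$, the functions $v$ and $v+\psi_\theta^\perp$ cannot both belong to $\mathcal C$ when $|\theta|^2\ge|\mathcal I|/4$. Suppose that they do, and put
$$f=F(v+\psi_\theta)-F(v)=\log T\big(p_ve^{\psi_\theta}\big)=tK^{-1/2}\phi_\theta\,T(gp_v)+O(k/K).$$
By (A.17),
$$\langle f,\phi_\theta\rangle\ge c\,t\kappa K^{-1/2}|\theta|^2-C|\theta|\,k/K. \tag{A.20}$$

On the other hand, $\bar f=\delta(v+\psi_\theta^\perp)-\delta(v)+\mathsf P\psi_\theta$. The definition of $\mathcal C$ and (A.19) show that $u=\bar f-Sf$ satisfies
$$\|u\|_{\mathcal U}\le2\sqrt{\eta k}+o(\sqrt k).$$
By (A.6) and (A.18),
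$$|\langle Sf,\phi_\theta\rangle|=K^{-1}\big|\langle u,\overline{\phi_\theta}\rangle_{\mathcal U}\big|\le CK^{-1/2}|\theta|\,\|u\|_{\mathcal U}.$$

The function $f-Sf$ differs from $u$ by a constant, and its $L^2$ norm is at most $C\sqrt{k/K}$. In $\langle f-Sf,\phi_\theta\rangle$, replace $\rho_{\mathcal D}$ on the $i$th interval by $\rho_{\mathcal D}(i/k)$. This changes the integral by at most $Ck^{-1}|\theta|\sqrt{k/K}$. In the new integral the constant contributes nothing, and (A.18) applies with coefficients $\theta_i\rho_{\mathcal D}(i/k)$. Altogether,
$$|\langle f,\phi_\theta\rangle|\le CK^{-1/2}|\theta|\big(\sqrt{\eta k}+o(\sqrt k)\big).$$
Since $|\theta|\ge\sqrt{\kappa k/8}$, this contradicts (A.20) when $\eta$ is small. The claim follows.

By the Varshamov–Gilbert bound [16, Lemma 4.7], $\{0,1\}^{\mathcal I}$ contains at least $e^{|\mathcal I|/8}$ points with pairwise Hamming distances at least $|\mathcal I|/4$. The corresponding sets $\mathcal C+\psi_\theta^\perp$ are disjoint. By (G1),
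$$1\ge e^{|\mathcal I|/8}\,e^{-|\mathcal I|/16}\,\Pi(V\in\mathcal C)^2 .$$
Hence $\Pi(V\in\mathcal C)\le e^{-|\mathcal I|/32}\le e^{-\kappa k/64}$, as required. ∎

### A.6 Proof of Theorem 3.1

*Localization.* Call an event *negligible* if its posterior probability is at most $e^{-k}$ with high probability. Theorem A.2 and (A.11) give $Z\ge e^{-C_0k}$ with high probability. Since $E_0e^{\ell(f)}=1$, every event of prior probability at most $e^{-(C_0+2)k}$ is negligible.

We have $K[SU]^2\le\sum_jt_j\zeta_j^2$. By (A.7) and the exponential Markov inequality,
$$\Pi([SU]>a)\le e^{Ck-Ka^2/8}.$$
So $\{[SU]>a\}$ is negligible. The paths of $W$ are $C^2$ because $\nu>2$. By (G3), $\{\|X\|_{C^2}>M_0\sqrt k\}$ is also negligible for a large fixed $M_0$.

When $\|X\|_{C^2}\le M_0\sqrt k$, differentiation under the integral defining $F$ gives
$$\|F(X)\|_{C^1}\le C\sqrt k,\qquad\|F(X)\|_{C^2}\le Ck .$$
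The corresponding densities of $QP$ have Hellinger entropy at radius $a$ at most $C(k/a)^{1/2}=CKa^2$.

By [8, Theorem 7.1], this entropy bound yields a constant $M_1$ and tests $\varphi_K$ with the following properties. First, $E_0\varphi_K\to0$. Second, the probability of acceptance is at most $e^{-Ka^2}$ under each of these densities whose Hellinger distance from $\rho_{\mathcal D}$ is at least $M_1a$. By Fubini's theorem, the integral of $(1-\varphi_K)e^\ell$ over that part of the prior has $E_0$-expectation at most $e^{-Ka^2}$. Since $Ka^2/k\to\infty$, that part is negligible too.

For the remaining $X$, the function $f=\log(dQP/dP_{\mathcal D})$ is $C\sqrt k$-Lipschitz and satisfies $\|e^{f/2}-1\|\le Ca$. Because $a^2\sqrt k\to0$, this forces $\|f\|_\infty\le1$ for large $K$, and then $\|f\|\le Ca$. As $\delta(X)=\bar f$, (A.9) gives $N(\delta(X))\le C$.

Thus, for a fixed $M$, the event
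$$\mathcal A=\big\{N(U+\Delta)\le M,\ \ N(S\Delta)\le M\big\}$$
has posterior probability at least $1-3e^{-k}$ with high probability. Here we used $S\Delta=S\delta(X)-SU$ and (A.9).

*Concentration along the contours.* Fix $\epsilon'\in(0,1]$ and take $\eta$ from Theorem A.3. By (A.8) and (A.10),
$$\Pi_K\big(\mathcal A\cap\{d(V)\ge\epsilon'\}\big)\le e^{o(k)}\,\frac{Z_0}{Z}\,\Xi,\qquad \Xi=E\big[\Gamma;\ N(S\Delta)\le M,\ d(V)\ge\epsilon'\big].$$
For fixed $V$ with $N(S\Delta)\le M$, another use of (A.8) gives
$$E_0\Gamma=\exp\big(K\Psi(S\Delta)-\tfrac12\mathcal E(\Delta)\big)=\exp\big(-\tfrac12\mathcal R(\Delta)+o(k)\big).$$
Theorem A.3 now implies
$$E_0\Xi\le e^{o(k)}\big(e^{-\eta k/2}+e^{-\eta k}\big).$$

With high probability, $\Xi\le e^{-\eta k/3}$ by Markov's inequality and $Z_0/Z\le e^{\eta k/12}$ by Theorem A.2. The posterior probability above is then at most $e^{-\eta k/5}$ for large $K$.

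On $\mathcal A$, $\|QP-P_{\mathcal D}\|_1\to0$ uniformly. The theorem follows from (A.2) on choosing $\epsilon'\le\epsilon/(2\|\rho_{\mathcal D}\|_\infty)$. ∎

### A.7 Proofs of Theorems 3.2 and 3.3

*Proof of Theorem 3.2.* The posterior mean converges by Theorem 3.1 and the convexity and boundedness of the total variation distance. By (2.1), $P^\omega=P^{\rho_{\rm p}}$ exactly when $\rho_{\rm p}/\omega$ is a.e. a function of $Q$. The choice (3.2) gives $\omega=\rho_{\rm p}$.

Theorem 3.1 also implies that every fixed posterior quantile of $P(B)$ of order in $(0,1)$ converges in probability to $P^\omega(B)$. This proves the second part. ∎

*Proof of Theorem 3.3.* Construct $e_j$ and $c_j$ as in Sec. A.3, using Lebesgue measure on $\mathcal D$ in place of $P_{\mathcal D}$. Expand $e^X$ in Wick powers of $W$. The bounds (A.15) and (A.16), with $W_2=W$, give
$$E\langle Te^X-E\,Te^X,e_j\rangle^2\le Cc_j.$$
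The function $E\,Te^X$ is smooth, and $\sum_jc_j^{1-\beta/s}<\infty$ for $\beta<s-1/2$. By (A.5), $Te^X\in H^\beta$ almost surely for all such $\beta$. This function is continuous and positive, so its logarithm has the same regularity.

The infinite sequence of observations determines $QP$ almost surely, and it is conditionally independent of $P$ given $QP$. By martingale convergence, $\Pi_K$ converges weakly, as a law on $L^1(\Lambda)$, to the conditional law of $P$ given $QP=P_{\mathcal D}$.

The event that $P$ has the same conditional distributions as $P^\omega$ requires $X$ to be a.e. a function of $Q$. In that case $\int_\Lambda Xg\,d\lambda=0$ for a fixed nonzero bounded $g$ orthogonal to all functions of $Q$. This integral is a nondegenerate normal variable because $\mathsf f>0$, so the event has prior probability zero.

Almost surely, the limiting conditional law therefore has no atom at $P^\omega$. It gives probability greater than $1/2$ to the open set $\{\|P-P^\omega\|_1>\epsilon\}$ for some $\epsilon>0$. The portmanteau theorem completes the proof. ∎
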